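# Beyond the Edge of Stability via Kinks: Stable Oscillation in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the learning rate $\eta$ exceeds $2/\lambda_*$, where $\lambda_*$ is the sharpness of the flattest minimum, every minimum is unstable for gradient descent (GD). Existing theory decides whether GD then oscillates or escapes through a sign condition on the third and fourth derivatives of a smooth loss with one unstable eigenvalue. Chen and Bruna, who introduced this condition, asked for an intrinsic property of neural network minima that accounts for stable oscillation.

We identify such a property for ReLU networks of any depth in the teacher–student setting. The kinks add to the population loss a non-polynomial cubic term that is never positive. Under non-vanishing conditions on the top eigenvectors, this term stabilises GD at $\eta=(2+\varepsilon)/\lambda_*$, however many eigenvalues cross the threshold. For a simple eigenvalue, almost every nearby trajectory converges to one period-2 orbit, whose amplitude is an explicit multiple of $\varepsilon$ rather than of $\sqrt\varepsilon$. The same amplitude law holds on $m$ samples when $\varepsilon\gg(\log m)/m$. We verify the conditions for families of teachers of every depth, and show that stability can fail without kinks.

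## 1 Introduction

Gradient descent on a loss $L$ iterates
$$\theta^{(t+1)}=F_\eta(\theta^{(t)}):=\theta^{(t)}-\eta\nabla L(\theta^{(t)}).\tag{1}$$
A minimum is unstable when its sharpness, the top Hessian eigenvalue, exceeds $2/\eta$. Neural networks are routinely trained at this Edge of Stability (EoS) [5]. Chen and Bruna [3] studied the regime beyond it, where even the flattest minimum is unstable.

In one dimension, they showed that $3(L''')^2>L''L''''$ yields fixed points of the two-step update $F_\eta^2$. They proved convergence to such a point for a single ReLU neuron under population loss. They also observed that a 16-neuron network oscillates around its flattest minimum, and asked what geometric property of more complicated models explains this.

Later work extended their inequality to smooth losses in many dimensions [9, 17, 18, 19]. In that theory, stability is a hypothesis on the sign of a fourth-order coefficient, and the top eigenvalue is simple.

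We show that ReLU networks are governed by a different mechanism, one order lower. At a global minimum $\theta$ of the teacher–student loss,
$$L(\theta+u)=\tfrac12u^\top Hu+S(u)-\Phi(u)+o(|u|^3).$$
Here $S$ is a cubic polynomial, and $\Phi\ge0$ measures how far $u$ displaces the kinks of the network. An oscillation alternates between $u$ and $-u$, so the odd term $S$ cancels while the even term $\Phi$ damps the motion. Our results are:

- the expansion, for any depth and any continuous compactly supported input density (Theorem 1);
- stability beyond EoS with any number of unstable eigenvalues (Theorem 2);
- convergence to a period-2 orbit with amplitude linear in $\varepsilon$ (Theorem 3);
- stability and the amplitude law on finite training sets (Theorem 4);
- a warm-up that reaches this regime from arbitrarily sharp minima (Theorem 5).

The analysis is local to the manifold of minima, and the student has the teacher's architecture. We do not prove convergence from random initialisation.

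## 2 Related Work

**Beyond the edge of stability.** Mulayoff and Stich [19] give the exact smooth criterion at an isolated minimum. MacDonald et al. [17], Gan [9], and MacDonald and Vidal [18] treat manifolds of minima. The closest result is that of [18]: convergence to a period-2 orbit of amplitude $\Theta(\sqrt\varepsilon)$. It assumes a smooth model, a simple top eigenvalue, an invariant top eigendirection and a sign condition. Ghosh et al. [10] analyse deep linear networks with aligned singular vectors.

**Self-stabilisation.** Damian et al. [7] explain how oscillation reduces sharpness. Several critical eigenvalues are described by central flows [6] and by perturbative expansions [1]. Ma et al. [16] observe subquadratic growth around minima and reproduce it with data of different magnitudes. Theorem 1 gives a general source of such growth.

**Balancing effect.** Gradient flow conserves the imbalance of each neuron [8], and finite steps break this law [14]. Kreisler et al. [13] use these quantities to project iterates onto the minima of scalar networks, a device we borrow. The drift under the central flow is computed in [2], whose explicit ReLU formulas keep the gates fixed. Our effect comes from the gates that switch.

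**Non-smooth cubic terms.** For two-layer networks with Gaussian inputs, a term cubic in the angle appears in the arc-cosine kernel [4]. Xu and Du [21] exploit it to explain slow overparametrised convergence at small step sizes. That a nonlinearity $u|u|$ gives linear amplitude scaling is known for Hopf bifurcations [20].

## 3 Problem Setup

Let $f(x;\theta)$ be a fully connected network with activation $\sigma(z)=\max(z,0)$, input $x\in\mathbb R^d$, parameters $\theta\in\mathbb R^P$ and $N$ hidden units. Depth and output dimension are arbitrary, and biases are optional. For a teacher $\theta^\circ$,
$$L(\theta)=\tfrac12\mathbb E\,|f(x;\theta)-f(x;\theta^\circ)|^2 .$$
The input has a continuous density $p$ with compact support $\Omega$. Without biases, all rotation-invariant laws with finite nonzero second moment give the same $L$ up to a factor. Our population results therefore include Gaussian inputs and the spherical inputs of [3].

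Write $z_j$ for the pre-activation of unit $j$, and $J=D_\theta f$ with the convention $\sigma'(0)=0$. Freezing the gates to a pattern $s\in\{0,1\}^N$ gives functions $z_j^s(x;\theta)$, affine in $x$ and polynomial in $\theta$.

**Rescaling.** For $\tau\in\mathbb R^N$, let $A(\tau)=\sum_j\tau_jA_j$ be the diagonal matrix with entry $\tau_j-\tau_i$ at the weight from unit $i$ to unit $j$. Inputs, outputs and the constant unit carrying the biases have $\tau=0$. The map $e^{A(\tau)}$ preserves $f$ and all gates, so $g=\nabla L$ satisfies
$$g(e^{A(\tau)}\theta)=e^{-A(\tau)}g(\theta),\qquad \theta^\top A(\tau)g(\theta)=0.\tag{2}$$
The points $\theta_\tau=e^{A(\tau)}\theta^\circ$ form a manifold $M$ of global minima. Their Hessians and sharpness are
$$H_\tau=\mathbb E[J^\top J](\theta_\tau)=e^{-A(\tau)}H_0e^{-A(\tau)},\qquad\lambda(\tau)=\lambda_{\max}(H_\tau).$$

**Definition 1.** The teacher has *distinct kinks* if no $z_j^s(\cdot;\theta^\circ)$ vanishes identically, and no hyperplane is the zero set of two such functions belonging to different units. It is *regular* if, in addition, every hidden unit has a nonzero outgoing weight and $\ker H_0=\{A(\tau)\theta^\circ:\tau\in\mathbb R^N\}$.

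With biases, almost every teacher has distinct kinks, since the bias of a unit shifts its own hyperplanes and no others in the same or earlier layers. Regularity says that rescaling is the only infinitesimal redundancy; see [12] for a study of this property.

A *flattest minimum* $\theta_*$ minimises $\lambda$ over $M$. Its sharpness is $\lambda_*$ and its top eigenspace is $\mathcal E$. We call $\theta_*$ *spread* if $A(\tau)v\ne0$ for all $\tau\ne0$ and all nonzero $v\in\mathcal E$. For example, this holds if each such $v$ is nonzero on some incoming parameter of every hidden unit.

**Lemma 1.** *For a regular teacher, $\tau\mapsto A(\tau)\theta^\circ$ is injective, $H_0$ has positive diagonal, and $\lambda$ is convex and coercive. A spread flattest minimum is the only flattest minimum.*

All proofs are in the appendices.

## 4 Local geometry of ReLU losses: the kink term

Fix $\theta\in M$. Let $\Gamma_j$ be the set of inputs at which $z_j$ is the only vanishing pre-activation. Let $o_j(x)$ be the derivative of the output with respect to the activation of unit $j$. Define
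$$\Phi(u)=\frac1{12}\sum_{j=1}^N\int_{\Gamma_j}|o_j|^2\,|\nabla_\theta z_j\cdot u|^3\,\frac{p}{|\nabla_xz_j|}\,d\mathcal H^{d-1},\tag{3}$$
where $\mathcal H^{d-1}$ is surface measure.

**Theorem 1.** *Suppose the teacher has distinct kinks, and let $H=\mathbb E[J^\top J](\theta)$. There is a cubic form $S$ such that*
$$u\mapsto\nabla L(\theta+u)-Hu-\nabla S(u)+\nabla\Phi(u)$$
*vanishes at $0$ and has Lipschitz constant $o(r)$ on $|u|\le r$. In particular,*
$$\tfrac12\big[L(\theta+u)+L(\theta-u)\big]=\tfrac12u^\top Hu-\Phi(u)+o(|u|^3).$$

**Remark 1.** The sign is visible in the identity
$$\int_{\mathbb R}\big[(\sigma(z+h)-\sigma(z))^2-h^2\mathbf 1_{z>0}\big]dz=\tfrac12h^3-\tfrac16|h|^3 .$$
Unless $\Phi\equiv0$, the loss has no third derivative at $\theta$, so the smooth criteria do not apply.

**Definition 2.** A flattest minimum is *kink-moving* if $\Phi(v)>0$ for every nonzero $v\in\mathcal E$.

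This asks only that each top eigenvector displace some kink that meets the data and affects the output.

> **Q1:** does the kink term keep GD stable beyond EoS?

## 5 Stable oscillation in deep ReLU networks

From now on the teacher is regular. In this section $\eta=(2+\varepsilon)/\lambda_*$.

### 5.1 Any number of unstable eigenvalues

**Theorem 2.** *Let $\theta_*$ be kink-moving, with $\dim\mathcal E$ arbitrary. There are $r_0,\varepsilon_0,C>0$ such that the following hold for $0\le\varepsilon\le\varepsilon_0$, $0<r\le r_0$ and every $|\theta^{(0)}-\theta_*|\le r$.*

1. *For $1\le T\le r^2/\varepsilon^3$, we have $|\theta^{(T)}-\theta_*|\le Cr$ and*
$$\frac1T\sum_{t<T}L(\theta^{(t)})\le C\big(\varepsilon^2+T^{-2/3}\big).\tag{4}$$
2. *If $\theta_*$ is also spread, then (4) holds for all $T$, and $|\theta^{(t)}-\theta_*|\le C(r+\sqrt\varepsilon)$ for all $t$. Moreover, either GD converges to a point of $M$, or $\limsup_t|\theta^{(t)}-\theta_*|\le C\sqrt\varepsilon$.*

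**Proof sketch.** Along $M$, the oscillation acts as mirror descent on the convex function $\lambda$. We add the associated Bregman divergence to a quarter of the squared distance from $M$, and remove $S$ by a cubic correction. At distance $|n|$ from $M$, this energy changes per step by at most $C\varepsilon|n|^2-c|n|^3$. The negative term comes from $\Phi$.

### 5.2 Convergence to fixed points of the two-step update

**Theorem 3.** *Let $\theta_*$ be kink-moving and spread, with $\mathcal E$ spanned by a unit vector $v$. There are $r,\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$, GD converges from almost every point within $r$ of $\theta_*$ to the same period-2 orbit $\{\theta^+,\theta^-\}$. As $\varepsilon\to0$, we have $\theta^\pm=\theta_*+O(\varepsilon)$ and*
$$\theta^+-\theta^-=\frac{\lambda_*\varepsilon}{3\Phi(v)}\big(v+o(1)\big),\qquad L(\theta^\pm)=\frac{\lambda_*^3\,\varepsilon^2}{72\,\Phi(v)^2}\big(1+o(1)\big).$$

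**Remark 2.** For the single neuron of [3], the top eigenvector only changes norms. Thus $\Phi(v)=0$, which is why its amplitude has order $\sqrt\varepsilon$. By the next proposition, this degeneracy disappears with two independent neurons.

### 5.3 Teachers that satisfy the conditions

**Proposition 1.** *In (a) and (b), take two layers, no biases and rotation-invariant inputs.*

*(a) A teacher $\sum_{j\le k}o_j\sigma(w_j\cdot x)$ with $k\ge2$ linearly independent $w_j$ and nonzero scalars $o_j$ is regular, and its flattest minima are kink-moving. If the $w_j$ are orthogonal, then $\theta_*$ is spread and $\dim\mathcal E=1$.*

*(b) The teacher $x\mapsto\sigma(x)\in\mathbb R^d$, $d\ge2$, is regular. Its flattest minimum is kink-moving and spread, with $\dim\mathcal E=d$.*

*(c) Take any depth, biases, a scalar output and $\Omega\subset[0,\infty)^d$. Every regular teacher with positive weights, arbitrary biases and $\Phi\not\equiv0$ satisfies the hypotheses of Theorem 3. With $D$ hidden layers of width $d\ge2$ and $p>0$ on $(0,D+2)^d$, such teachers form a set of positive measure.*

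**Remark 3.** Part (a) includes the 16-neuron teacher of [3]. Appendix G gives the flattest ratio $|w_j|/o_j\approx1.20$ and, in their normalisation, the threshold $\eta\approx2.50$. They measured $1.21$ and about $2.5$. Our $\varepsilon_0$ is not explicit, and we do not claim that it covers their rate $2.6$.

## 6 Finite samples and beyond

> **Q2:** does the mechanism survive on a training set?
>
> **Q3:** can GD reach this regime from a sharp minimum?
>
> **Q4:** what happens without kinks?

### 6.1 Finite training sets

Let $\hat L$ be the empirical loss on $m$ independent inputs labelled by the teacher. Let $\hat\theta_*$ minimise its sharpness over $M$, with value $\hat\lambda_*$. Almost surely $\hat L$ is a polynomial near $\hat\theta_*$. Even so, the kinks control the dynamics once the oscillation crosses enough samples.

**Theorem 4.** *Let $\theta_*$ be kink-moving and spread, and run GD on $\hat L$ with $\eta=(2+\varepsilon)/\hat\lambda_*$. There are $r_0,\varepsilon_0,C$ such that, for all large $m$, the following holds with probability at least $1-2/m$. Part 2 of Theorem 2 holds for $\hat L$ and $\hat\theta_*$, with $\varepsilon+(\log m)/m$ in place of $\varepsilon$ in the bounds.*

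*If $\dim\mathcal E=1$ and $\zeta>0$, the constants can be chosen so that, for $C(\log m)/m\le\varepsilon\le\varepsilon_0$, each of these trajectories either converges to a point of $M$ or eventually satisfies*
$$1-\zeta\le\frac{72\,\Phi(v)^2}{\lambda_*^3\,\varepsilon^2}\,\hat L(\theta^{(t)})\le1+\zeta .$$

In Theorems 2 and 4, for all but countably many $\varepsilon>0$, convergence to a point of $M$ occurs only on a null set (Lemma 4).

### 6.2 From sharp minima to the flattest one

Let $M_\eta=\{\theta_\tau:\eta\lambda(\tau)\le2\}$.

**Theorem 5.** *Let $0<\eta_0<\eta_\infty<2/\lambda_*$. There are $\zeta>0$ and a countable set $\mathcal N$ with the following property. Let $\eta_0<\eta_1<\dots<\eta_K\le\eta_\infty$ have increments below $\zeta$, with $\eta_1,\dots,\eta_K\notin\mathcal N$. Draw $\theta^{(0)}$ from a density supported within $\zeta$ of $M_{\eta_0}$. For every $\alpha>0$ there are durations $T_1,\dots,T_{K-1}$ such that GD, run for $T_k$ steps at rate $\eta_k$ and then at rate $\eta_K$, converges to a point of $M_{\eta_K}$ with probability at least $1-\alpha$.*

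Every point of $M$ lies in some $M_{\eta_0}$. If $\theta_*$ is spread, $M_\eta$ shrinks to $\theta_*$ as $\eta\uparrow2/\lambda_*$. One further increase of the learning rate then enters the regime of Section 5.

### 6.3 Linear networks

The linear counterpart of Proposition 1(b) is the factorisation of the identity, for which $(I,I)$ is a flattest minimum and $\lambda_*=2$.

**Proposition 2.** *Let $L=\frac12\|W_2W_1-I\|_F^2$ on $2\times2$ matrices. There is $r>0$ such that, for every small $\varepsilon>0$, GD with $\eta=(2+\varepsilon)/2$ leaves the $r$-ball around $(I,I)$ from initial points arbitrarily close to $(I,I)$.*

So the confinement in Theorem 2 holds for the teacher $\sigma(x)$ and fails for the teacher $x$. This agrees with the blow-up reported in [3] when a second eigenvalue crosses the threshold.

## 7 Conclusions

Kinks make the ReLU teacher–student loss subquadratic on average over $\pm u$, at every depth. The effect is of lower order than the terms that decide stability for smooth losses. It stabilises several unstable eigenvalues at once, changes the amplitude exponent from $1/2$ to $1$, and persists on finite samples. Students wider than the teacher, whose kinks may coincide, are not covered.

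## A Proof of Lemma 1

Let $\tau\neq0$. Every hidden unit has a nonzero incoming parameter and a nonzero outgoing weight. So $A(\tau)\theta^\circ$ has a nonzero entry entering the first layer where $\tau\ne0$, and another leaving the last such layer. This gives injectivity. It also shows that $\ker H_0$ contains no coordinate vector, so $H_0$ has positive diagonal.

Convexity follows from
$$\lambda(\tau)=\max_{|\xi|=1}\sum_i(H_0^{1/2}\xi)_i^2\,e^{-2A(\tau)_{ii}}.$$
Along an input–output path through a unit with $\tau_j\ne0$, the entries of $A(\tau)$ sum to zero and are not all zero. By homogeneity and compactness, $\min_iA(\tau)_{ii}\le-c|\tau|$. Coercivity follows from $\lambda(\tau)\ge(H_0)_{ii}e^{-2A(\tau)_{ii}}$.

Finally, place a spread $\theta_*$ at $\tau=0$, and let $\tau\ne0$. The derivative of $\lambda$ in direction $\tau$ is the maximum of $-2\lambda_*v^\top A(\tau)v$ over unit $v\in\mathcal E$, and it is nonnegative. For a maximising $v$, since $A(\tau)v\ne0$,
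$$\lambda(\tau)\ge\lambda_*v^\top e^{-2A(\tau)}v>\lambda_*(1-2v^\top A(\tau)v)\ge\lambda_*.\qquad\square$$

## B Proof of Theorem 1

Write $f_u=f(x;\theta+u)$ and $J_u=J(x;\theta+u)$, and put
$$\psi(x;u)=J_u^\top(f_u-f_0)-J_0^\top J_0u.$$
For a continuous weight $0\le\chi\le p$, define $L_\chi,H_\chi,\Phi_\chi$ with $\chi$ in place of $p$. Along a segment in parameter space, $f$ is continuous and piecewise polynomial, with derivative given by $J$. Hence $\nabla L_\chi(\theta+u)=H_\chi u+\int\psi\chi$, this expression being continuous by Step 1. Set
$$\|\chi\|=\int\chi+\sup_\Pi\int_\Pi\chi\,d\mathcal H^{d-1},$$
where the supremum is over all hyperplanes.

**Step 1: a crude bound.** Let $|u|,|u'|\le r$, with $r$ small. If $x\in\Omega$ has the same gates at both parameters, then $|J_u-J_{u'}|\le C|u-u'|$.

Otherwise let $j$ be the first unit whose gate differs. Earlier gates agree, so $|z_j^s(x;\theta+u)|\le C|u-u'|$ for some $s$. This is impossible if $z_j^s(\cdot;\theta)$ is a nonzero constant. In the other cases it confines $x$ to a slab of width $C|u-u'|$. Hence $\int|J_u-J_{u'}|\chi\le C\|\chi\||u-u'|$. Now
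$$\begin{aligned}\psi(u)-\psi(u')={}&(J_u-J_{u'})^\top(f_u-f_0)+(J_{u'}-J_0)^\top(f_u-f_{u'})\\&+J_0^\top\int_0^1(J_{u'+t(u-u')}-J_0)(u-u')\,dt,\end{aligned}$$
and therefore
$$\int|\psi(u)-\psi(u')|\,\chi\le C\|\chi\|\,r\,|u-u'|.\tag{5}$$
Also $|\nabla^2\Phi_\chi(u)|\le C\|\chi\||u|$, because each $\Gamma_j$ lies in finitely many hyperplanes.

**Step 2: one kink.** Suppose $\chi$ is supported in a small neighbourhood of a point of $\Gamma_j$. There, for $\theta'$ near $\theta$,
$$f(x;\theta')=\varphi(x;\theta')+o(\theta')\,\sigma(z(x;\theta')),$$
with $\varphi,o,z$ polynomial, $z$ affine in $x$, and $\nabla_xz\ne0$. Leibniz's rule for a moving half-space shows that $L_\chi$ is $C^2$, with
$$\begin{aligned}\nabla^2L_\chi(\theta+u)={}&\int J_u^\top J_u\,\chi+\int(f_u-f_0)\cdot\nabla_\theta^2f_u\,\chi\\&+\int_{z(\cdot;\theta+u)=0}\big((f_u-f_0)\cdot o\big)\frac{\nabla_\theta z\nabla_\theta z^\top}{|\nabla_xz|}\,\chi\,d\mathcal H^{d-1}.\end{aligned}$$
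By the same rule, the first integral is $C^1$ in $u$. The second is linear in $u$ up to $O(|u|^2)$, since the gate changes only on a slab of width $O(|u|)$.

For the third, put $h=\nabla_\theta z(x;\theta)\cdot u$. On the hyperplane of integration, $z(x;\theta)=-h+O(|u|^2)$. Since $\sigma(-h)=\frac12(|h|-h)$,
$$f_u-f_0=D_\theta\varphi\,u+\tfrac12oh-\tfrac12o|h|+O(|u|^2).$$
Moving the hyperplane back to $z(\cdot;\theta)=0$ costs $o(|u|)$, by continuity of $\chi$. The only contribution that is not linear in $u$ is then
$$-\frac12\int_{\Gamma_j}|o|^2|h|\frac{\nabla_\theta z\nabla_\theta z^\top}{|\nabla_xz|}\chi\,d\mathcal H^{d-1}=-\nabla^2\Phi_\chi(u).$$
Thus the Hessian of $L_\chi(\theta+\cdot)+\Phi_\chi$ is differentiable at $0$. Its third-order Taylor form $S_\chi$ gives the theorem for $\chi$. Near an input where no pre-activation vanishes, $L_\chi$ is a polynomial and the theorem is immediate.

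**Step 3: intersections.** Let $\Sigma$ be the union of the pairwise intersections of distinct hyperplanes $\{z_j^s(\cdot;\theta)=0\}$. Since kinks are distinct, at most one pre-activation vanishes at any point outside $\Sigma$.

Choose $\chi_\delta$ equal to $p$ within $\delta$ of $\Sigma$ and zero beyond distance $2\delta$. As $\Sigma$ is a finite union of affine subspaces of codimension two, $\|\chi_\delta\|\le C\delta$. A partition of unity splits $p-\chi_\delta$ into finitely many weights covered by Step 2.

Consider the seminorm $[G]=\limsup_{r\to0}r^{-1}\mathrm{Lip}(G;|u|\le r)$. Steps 1 and 2 give cubic forms $S_\delta$ with
$$[\nabla L(\theta+u)-Hu+\nabla\Phi-\nabla S_\delta]\le C\delta.$$
On cubic forms, $S\mapsto[\nabla S]$ is a norm. So $S_\delta$ is Cauchy as $\delta\to0$, and its limit makes the seminorm zero. Integrating the gradient gives the expansion of $L$. $\square$

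## C Proof of Theorem 2

We prove an energy inequality general enough for Theorems 4 and 5 as well.

Fix a base point of $M$ and relabel it $\theta_0$, that is, $\tau=0$. Take $H,S,\Phi$ there, and put $q_0=\nabla S-\nabla\Phi$. Let $\gamma$ be small, $0\le\delta\le\gamma$ and $0<r\le\gamma$. Constants $c,C$ may depend on the base point, the data and a lower bound for $\eta$, but not on $\gamma,\delta,r$.

Call a vector field $g$ *$(\gamma,\delta,r)$-close* if it satisfies (2) and
$$|g(\theta_0+u)-\hat Hu-q_0(u)|\le\gamma|u|^2+\delta|u|\qquad(|u|\le2r)$$
for a symmetric $\hat H$ with $\ker\hat H=\ker H$ and $\|\hat H-H\|\le\gamma$. By Theorem 1, $\nabla L$ is $(\gamma,0,r)$-close with $\hat H=H$ for small $r$. Write $\hat H_\tau=e^{-A(\tau)}\hat He^{-A(\tau)}$ and $\hat\lambda(\tau)=\lambda_{\max}(\hat H_\tau)$.

**Coordinates.** Let $\mu_j(\theta)=\frac12\theta^\top A_j\theta$ and $R(\tau)=\frac14|\theta_\tau|^2$. Then $\nabla R(\tau)=\mu(\theta_\tau)$, and $\nabla^2R\succ0$ by Lemma 1. Near $\theta_0$, define smooth functions $\tau(\theta)$ and $n(\theta)$ by
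$$\nabla R(\tau)=\mu(\theta),\qquad n=\theta-\theta_\tau.$$
A subscript $+$ denotes the value after the step $\theta_+=\theta-\eta g$. The definition and (2) give
$$\theta_\tau^\top A_jn=-\tfrac12n^\top A_jn,\qquad\mu_{j,+}-\mu_j=\tfrac{\eta^2}2g^\top A_jg.\tag{6}$$

Choose a reference $|\bar\tau|\le r$. Put $\bar\theta=\theta_{\bar\tau}$, $\bar H=\hat H_{\bar\tau}$ and $\varepsilon=\eta\hat\lambda(\bar\tau)-2$, and assume $\varepsilon\le\gamma$. Define
$$\mathcal D=R(\bar\tau)-R(\tau)-\nabla R(\tau)\cdot(\bar\tau-\tau),\qquad V=\mathcal D+\tfrac14|n|^2+\tfrac{3\eta}4S(n).$$
On a fixed neighbourhood of $\theta_0$, we have $V\asymp|\tau-\bar\tau|^2+|n|^2\asymp|\theta-\bar\theta|^2$.

**Lemma 2.** *Let $|\tau-\bar\tau|,|n|\le r$. Put $B=A(\tau-\bar\tau)$, $u=e^{-B}n$ and $y=(2I-\eta\bar H)u_\perp$, where $u_\perp$ is the projection of $u$ onto the range of $\bar H$. Then*
$$V_+-V\le\big(C\max(\varepsilon,0)+c\min(\varepsilon,0)+C\delta\big)|n|^2+C\gamma|n|^3-c\big(|y|^2+\Phi(u)+|Bg|^2\big).$$

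*Proof.* We have $g=O(|n|)$, so $\Delta\tau=\tau_+-\tau=O(|n|^2)$ by (6). Thus
$$n_+=n-\eta g-A(\Delta\tau)\theta_\tau+O(|n|^4).$$
By (6) and (2), both $n$ and $g$ have inner product $O(|n|^4)$ with $A(\Delta\tau)\theta_\tau$. Hence $|n_+|^2=|n-\eta g|^2+O(|n|^4)$.

As a function of $\mu$, $\mathcal D$ has gradient $\tau-\bar\tau$. So $\mathcal D_+-\mathcal D=\frac{\eta^2}2g^\top Bg+O(|n|^4)$. Put $\bar g=e^Bg$. By (2), $\bar g=g(\bar\theta+u)$, and clearly $u\cdot\bar g=n\cdot g$. The increment of $\mathcal D+\frac14|n|^2$ is therefore
$$\tfrac14\big(|u-\eta\bar g|^2-|u|^2\big)-\tfrac{\eta^2}4g^\top(e^{2B}-I-2B)g+O(|n|^4).\tag{7}$$
The second term is at most $-c|Bg|^2$.

Closeness and (2) give $\bar g=\bar Hu+q_0(u)+O(\gamma|n|^2+\delta|n|)$. By (6), $u_\perp=u+O(\gamma|n|)$, so $(I-\eta\bar H)u=-u+y+O(\gamma|n|)$. Euler's identity gives $u\cdot q_0(u)=3S(u)-3\Phi(u)$. It follows that
$$|u-\eta\bar g|^2-|u|^2=-\sum_i\eta\lambda_i(2-\eta\lambda_i)u_i^2+6\eta\big(S(u)-\Phi(u)\big)+O\big(|y||n|^2+\gamma|n|^3+\delta|n|^2\big),$$
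where the sum is over the nonzero eigenvalues of $\bar H$, and $u_i$ are the corresponding coordinates.

Here $\eta\lambda_i\ge c$ and $s_i:=2-\eta\lambda_i\in[-\varepsilon,2)$. Use $s_i\ge s_i^2/4+s_i/2$ when $s_i\ge0$, and $|s_i|\le\varepsilon$ otherwise. The quadratic part is then at most
$$\big(C\max(\varepsilon,0)+c\min(\varepsilon,0)\big)|n|^2-c|y|^2.$$

Finally, $n_+=-n+y+O(\gamma|n|)$ and $u=n+O(\gamma|n|)$. So
$$S(n_+)-S(n)=-2S(u)+O(|y||n|^2+\gamma|n|^3).$$
Multiplied by $3\eta/4$, this cancels the contribution of $S$ to (7). The term $|y||n|^2$ is absorbed into $-c|y|^2$ at a cost $C|n|^4\le C\gamma|n|^3$. $\square$

**Proof of the theorem.** Take the base point $\theta_*$, let $0\le\varepsilon\le\gamma$, and put $\varepsilon'=\varepsilon+\delta$. Then $y=2(I-H/\lambda_*)u+O(\gamma|u|)$. Fix a small constant $c_0$.

If $|y|\le c_0|u|$, both $u$ and $g$ make a small angle with $\mathcal E$, and $|g|\asymp|n|$. By compactness, $\Phi(u)\ge c|n|^3$. If $\theta_*$ is spread, also $|Bg|\ge c|\tau-\bar\tau||n|$. If instead $|y|>c_0|u|$, then $|y|^2$ dominates both $|n|^3$ and $|\tau-\bar\tau|^2|n|^2$.

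For small $\gamma$, Lemma 2 thus gives
$$V_+-V\le C\varepsilon'|n|^2-c|n|^3-c|\tau-\bar\tau|^2|n|^2,\tag{8}$$
with the last term present when $\theta_*$ is spread. This applies as long as $V\le cr^2$.

By Young's inequality, $V_+-V\le C\varepsilon'^3-\frac c2|n|^3$. Let the initial distance to $\bar\theta$ be at most $r'$, where $r'$ is at most a small multiple of $r$. By induction, $V_T\le Cr'^2$ for $T\le r'^2/\varepsilon'^3$, and
$$\sum_{t<T}|n_t|^3\le C(V_0+\varepsilon'^3T).$$
Since $L\le C|n|^2$, Hölder's inequality gives (4).

If $\theta_*$ is spread, (8) implies
$$V_{t+1}-\bar V\le(1-c|n_t|^2)(V_t-\bar V),\qquad\bar V=C\varepsilon'.$$
So $V_t\le\max(V_0,\bar V)$ for all $t$, provided $\varepsilon'$ is at most a small multiple of $r^2$. The loss bound then holds for all $T$. If $\sum|n_t|^2=\infty$, we get $\limsup V_t\le\bar V$. Otherwise $n_t\to0$, and $\tau_t$ converges by (6).

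Taking $g=\nabla L$, $\delta=0$ and $\bar\tau=0$ proves Theorem 2. $\square$

## D Proof of Theorem 3

Keep the setting of Appendix C with base point $\theta_*$, and let $\bar\tau$ minimise $\hat\lambda$. Take $\varepsilon'$ and the initial distance small enough that the trajectory stays in the region of Lemma 2.

**Reduced equations.** Let $v_\tau$ be the top unit eigenvector of $\hat H_\tau$, and $U_\tau$ an orthonormal basis of the rest of its range. Both can be chosen smoothly in $(\tau,\hat H)$. Use the coordinates
$$\nu=\mu(\theta)-\mu(\bar\theta),\qquad\xi=(a,b)=(v_\tau^\top n,\;U_\tau^\top n).$$
By (6), $n=av_\tau+U_\tau b+O(|\xi|^2)$. By (2),
$$g=\hat\lambda av_\tau+g_1,\qquad g_1=\hat H_\tau U_\tau b+e^{-A(\tau)}q(e^{-A(\tau)}n),\tag{9}$$
where $q(u)=g(\theta_*+u)-\hat Hu$.

The smooth function $\xi(\theta_\tau+w)$ equals $(v_\tau^\top w,U_\tau^\top w)$, plus a quadratic polynomial in $w$, plus $O(|w|^3)$. Substituting $w=n-\eta g$ and using (6) gives
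$$a_+=-(1+\varepsilon_\nu)a+X_a,\qquad b_+=\Lambda_\nu b+X_b,\qquad\nu_+=\nu-a^2Z(\nu)+Y.\tag{10}$$
These terms have the following properties.

- The smooth function $\varepsilon_\nu=\eta\hat\lambda(\tau)-2$ satisfies $\varepsilon\le\varepsilon_\nu\le\varepsilon+C|\nu|^2$ and has gradient $O(|\nu|)$.
- The smooth matrix $\Lambda_\nu=I-\eta U_\tau^\top\hat H_\tau U_\tau$ has norm at most a constant $\rho<1$.
- We have $X=X^0(\xi)+O(\gamma|\xi|^2+\delta|\xi|)$. Here $X^0$ is $-\frac2{\lambda_*}[v,U]^\top q_0(av+Ub)$ plus a homogeneous quadratic polynomial, with $v,U$ the frames of $H$. It has a Lipschitz derivative, and for a constant $\beta$,
$$X^0_a(a,0)=\kappa a|a|-\beta a^2,\qquad\kappa=6\Phi(v)/\lambda_*>0.$$
- We have $Y_j=\eta^2\hat\lambda a\,v_\tau^\top A_jg_1+\frac{\eta^2}2g_1^\top A_jg_1$.
- Since $\partial_j\hat\lambda=-2\hat\lambda v_\tau^\top A_jv_\tau$, we have $Z=\frac{\eta^2}4\hat\lambda\nabla_\tau\hat\lambda$ and $Z(0)=0$.

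The bound $\lambda(\tau)\ge\lambda_*v^\top e^{-2A(\tau)}v$ is an equality at $0$. As $\theta_*$ is spread, $\nabla^2\lambda(0)\succ0$. From now on, measure $\nu$ in the norm $(\nu^\top\nabla^2R(0)^{-1}\nu)^{1/2}$. In this norm, $DZ$ is within $O(\gamma)$ of a fixed self-adjoint positive definite operator. Therefore
$$\|I-a^2DZ\|\le1-ca^2.\tag{11}$$

**Lemma 3.** *Let $\varepsilon>0$ and $\delta\le\gamma\varepsilon$. Either $|a_t|\le|b_t|$ for all $t$, in which case $\xi_t$ decays geometrically and GD converges to a point of $M$, or eventually $a_t$ alternates in sign and*
$$\kappa|a_t|=(1+O(\gamma))\varepsilon,\qquad|b_t|\le C\varepsilon^2,\qquad|\nu_t|\le C\varepsilon.$$

*Proof.* In the first case $|b_+|\le(\rho+C\gamma)|b|$, which gives the claim.

Otherwise the trajectory enters the cone $|b|<|a|$. There $a_+=-(1+O(\gamma))a$ and $|b_+|\le(\rho+C\gamma)|a|$, so the cone is invariant. The ratio $s=|b|/(|a|(|a|+\delta))$ satisfies $s_+\le(1+C\gamma)(\rho s+C)$. Hence eventually $|b|\le C|a|(|a|+\delta)$, and
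$$a_+=-a\big(1+\varepsilon_\nu-\kappa|a|+\beta a+O(\gamma|a|+\delta)\big).$$
The terms $\beta a$ cancel over two steps, leaving
$$\log\frac{|a_{t+2}|}{|a_t|}=2\varepsilon_{\nu_t}-2\kappa|a_t|+O\big(\gamma(\varepsilon_{\nu_t}+|a_t|)\big).$$

Thus $|a|$ grows by a fixed factor while $\kappa|a|<(1-C\gamma)\varepsilon$. At late times it shrinks by a fixed factor while $\kappa|a|>(1+C\gamma)\limsup\varepsilon_{\nu_t}$. Each step changes it by a factor $1+O(\gamma)$. With $\bar\nu=\limsup|\nu_t|$, we conclude that
$$(1-C\gamma)\varepsilon\le\liminf\kappa|a_t|\le\limsup\kappa|a_t|\le(1+C\gamma)(\varepsilon+C\bar\nu^2).$$

In particular $\sum a_t^2=\infty$. By (11), $|\nu_+|\le(1-ca^2)|\nu|+Ca^2(|a|+\delta)$. This gives $\bar\nu\le C(\varepsilon+\bar\nu^2)$. Since $\bar\nu\le Cr$ is small, $\bar\nu\le C\varepsilon$, and the lemma follows. $\square$

Now take $g=\nabla L$. By Theorem 1, we may assume that $q-q_0$ has Lipschitz constant at most $\gamma s$ on each ball of radius $s\le2r$. The argument of $q$ in (9) is smooth and vanishes at $\xi=0$. So on $|\xi|\le s$,
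$$\mathrm{Lip}_\xi(X-X^0)\le C\gamma s,\qquad\mathrm{Lip}_\nu(X)\le Cs^2.\tag{12}$$
Likewise, the last term of (9) has Lipschitz constants $Cs$ in $\xi$ and $Cs^2$ in $\nu$. Below, $\Delta$ denotes the difference between two trajectories.

**The first alternative is null.** Suppose two trajectories satisfy it and start with equal $(\nu,b)$. Put $s_t=\max(|\xi_t|,|\xi_t'|)$ and $w=|\Delta b|+|\Delta\nu|$. Then $\sum s_t\le Cr$ and $w_0=0$. By (10) and (12),
$$|\Delta a_+|\ge|\Delta a|-Cs_t(|\Delta a|+w),\qquad w_+\le w+Cs_t(|\Delta a|+w).$$
For small $r$, induction gives $w_t\le C(\sum_{i<t}s_i)|\Delta a_t|$ and $|\Delta a_t|\ge|\Delta a_0|/2$. Both $a_t$ and $a_t'$ tend to zero, so $\Delta a_0=0$. The exceptional set is closed and meets each line in the $a$ direction at most once. It is null by Fubini's theorem.

**Contraction.** Every other trajectory eventually lies, at every second step, in the closed set
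$$W=\{|\nu|\le C\varepsilon,\ |b|\le C\varepsilon^2,\ 0.9\varepsilon\le\kappa a\le1.1\varepsilon\}.$$
For two points of $W$, or two points of $F_\eta(W)$, equations (9)–(12) give
$$\begin{aligned}
\Delta a_+&=-\big[1+\varepsilon-\kappa(|a|+|a'|)+\beta(a+a')+O(\gamma\varepsilon)\big]\Delta a+O(\varepsilon|\Delta b|+\varepsilon^2|\Delta\nu|),\\
|\Delta b_+|&\le\rho'|\Delta b|+C\varepsilon|\Delta a|+C\varepsilon^2|\Delta\nu|,\\
|\Delta\nu_+|&\le(1-c\varepsilon^2)|\Delta\nu|+C\varepsilon^2|\Delta a|+C\varepsilon|\Delta b|,
\end{aligned}$$
with a constant $\rho'<1$.

Over two steps, the terms in $\beta$ cancel up to $O(\varepsilon^2)$. The coefficient of $|\Delta a|$ is then at most $1+2\varepsilon-3.6\varepsilon+O(\gamma\varepsilon)\le1-\varepsilon$. The other bounds keep their form. For small $\varepsilon$, the map $F_\eta^2$ therefore shrinks
$$\varepsilon^{-1/4}|\Delta\nu|+|\Delta a|+\varepsilon^{1/2}|\Delta b|$$
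by a factor $1-c\varepsilon^2$ on $W$. Successive visits to $W$ form a Cauchy sequence, and their limit is the unique fixed point of $F_\eta^2$ in $W$. Its image has $a<0$, so the period is exactly two.

This orbit lies within $O(\varepsilon)$ of $\theta_*$. As $\varepsilon\to0$, Lemma 3 applies to it with arbitrarily small $\gamma$. Hence $n=\pm(\varepsilon/\kappa)(v+o(1))$, while $\tau$ changes by $O(\varepsilon^2)$ per step. Finally,
$$L(\theta)=\int_0^1n\cdot g(\theta_\tau+tn)\,dt=\tfrac12\lambda_*a^2(1+O(\gamma)).\tag{13}$$
Substituting the value of $\kappa$ gives both formulas. $\square$

## E Proof of Theorem 4

We use the following bound of Li, Long and Srinivasan [15]. Consider a class of $[0,1]$-valued functions of pseudo-dimension $h$, and let $\alpha,\omega,\beta\in(0,\frac12)$. If $m\ge C\alpha^{-2}\omega^{-1}(h\log\frac1\omega+\log\frac1\beta)$, then with probability at least $1-\beta$ every $\phi$ in the class satisfies
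$$|\hat{\mathbb E}\phi-\mathbb E\phi|\le\alpha(\hat{\mathbb E}\phi+\mathbb E\phi+\omega).$$
This implies $|\hat{\mathbb E}\phi-\mathbb E\phi|\le4\alpha\mathbb E\phi+2\alpha\omega$.

Take $\psi$ from Appendix B at $\theta_*$. We have $|\psi(x;u)|\le C|u|$, and $\mathbb E|\psi(\cdot;u)|\le C|u|^2$ by (5). Apply the bound to the positive and negative parts of the coordinates of $\psi(\cdot;u)/(C|u|)$, for small $u\neq0$. Their subgraphs form a semialgebraic family, so $h<\infty$ [11]. With $\beta=1/m$ and $\omega=C_\alpha(\log m)/m$, uniformly in $u$,
$$|\hat{\mathbb E}\psi-\mathbb E\psi|\le C\alpha|u|^2+C_\alpha\frac{\log m}m|u|.$$

Let $\hat H=\hat{\mathbb E}[J^\top J]$. By Hoeffding's inequality, for large $m$ it is within any fixed distance of $H$ with probability at least $1-1/m$. Its kernel contains the rescaling directions, and hence equals $\ker H$.

Also $\nabla\hat L(\theta_*+u)=\hat Hu+\hat{\mathbb E}\psi$, and $\nabla\hat L$ satisfies (2). Given $\gamma$, choose $\alpha$ and $r$ small. Then $\nabla\hat L$ is $(\gamma,\delta,r)$-close with $\delta=C_\gamma(\log m)/m$.

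The convex function $\hat\lambda$ is uniformly close to $\lambda$ on $|\tau|\le r$, and $\lambda$ has the unique minimiser $0$. So all minimisers of $\hat\lambda$ lie in that ball. Appendix C with $\bar\theta=\hat\theta_*$ proves the first claim, since $\hat L\le C|n|^2$. For the second, choose $\gamma$ small in terms of $\zeta$, and apply Lemma 3 and (13) when $\delta\le\gamma\varepsilon$. $\square$

## F Proof of Theorem 5

By Theorem 1, $\nabla L$ is locally Lipschitz on an open set $\mathcal U\supset M$.

**Lemma 4.** *For $\eta$ outside a countable set $\mathcal N$, preimages of null sets under $F_\eta|_{\mathcal U}$ are null. Moreover, the points whose orbits stay in $\mathcal U$ and converge to a point of $M\setminus M_\eta$ form a null set. Almost surely, the same holds for $\hat L$ and its sharpness.*

*Proof.* Each $\theta$ lies in at most $P$ of the sets $\{\det(I-\eta\nabla^2L)=0\}$. So only countably many of these sets have positive measure. For the other $\eta$, the area formula gives the first claim.

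Near a point of $M\setminus M_\eta$, the map $F_\eta$ is affine up to an arbitrarily small Lipschitz error. Its linear part expands one subspace and has norm at most one on the orthogonal complement. If two orbits initially differ only in the expanding subspace, their difference stays in a cone around it and grows geometrically. They cannot both stay in a small ball. By Fubini's theorem, the points that stay in that ball form a null set. Cover $M\setminus M_\eta$ by countably many such balls and take iterated preimages.

The field $\nabla\hat L$ agrees at each point with one of finitely many polynomial maps, and is almost surely polynomial near $M$. The same argument applies to it. $\square$

Let $\eta'\in[\eta_0,\eta_\infty]$ and take a base point $\theta_0\in M_{\eta'}$. We claim that for $(\theta^{(0)},\eta)$ near $(\theta_0,\eta')$, GD stays in $\mathcal U$ and converges to a point of $M$.

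Let $\tau_*$ minimise $\lambda$, and put $\bar\tau=s\tau_*$ with $s>0$ small. By convexity, $\eta'\lambda(\bar\tau)\le2-c_1s$, where $c_1=2-\eta_\infty\lambda_*>0$. For $\eta$ near $\eta'$, we thus have $\varepsilon\le-c_1s/2$.

If $|\theta^{(0)}-\theta_0|\le s$, then $V_0\le Cs^2$. This sublevel set lies in the region of Lemma 2 for $r=C's$, with $C'$ independent of $s$ and $\gamma$. Choose first $\gamma$ and then $s$ small. Lemma 2 gives
$$V_+-V\le(-cc_1/2+CC'\gamma)\,s|n|^2\le-c's|n|^2.$$
So the orbit stays in the region and $\sum|n_t|^2<\infty$. By (6), it converges to a point of $M$.

The pairs $(\theta_0,\eta')$ form a compact set by Lemma 1, so a single neighbourhood size $\zeta$ works for all of them.

Suppose stage $k$ starts from an absolutely continuous law within $\zeta$ of $M_{\eta_{k-1}}$. By the claim and Lemma 4, GD at rate $\eta_k$ almost surely converges to a point of $M_{\eta_k}$. Choose $T_k$ so that the iterate is within $\zeta$ of $M_{\eta_k}$ with probability at least $1-\alpha/K$. Conditioned on this event, its law is again absolutely continuous by Lemma 4. Induction completes the proof. $\square$

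## G Proof of Proposition 1

In (a) and (b) we may take $x$ standard Gaussian. Write $\mathbf 1_j=\mathbf 1_{w_j\cdot x>0}$. A direction $u=(\dot o_j,\dot w_j)_j$ gives
$$Ju=\sum_j\mathbf 1_j\,(\dot o_jw_j^\top+o_j\dot w_j^\top)x.$$
If $Ju=0$, comparing the two sides of each hyperplane shows that each matrix in parentheses vanishes. So $u$ is a rescaling direction, and both teachers are regular.

**(a)** Let $v$ be a top eigenvector with $\Phi(v)=0$. Then each $\dot w_j$ is parallel to $w_j$, so $Jv=\sum_ic_i\sigma(\hat w_i\cdot x)$ with $\hat w_i=w_i/|w_i|$. Let $\vartheta_{ij}$ be the angle between $w_i$ and $w_j$. The $w_j$ block of $Hv$ is
$$o_j\mathbb E[(Jv)\mathbf 1_jx]=\frac{o_j}{2\pi}\sum_ic_i\big((\pi-\vartheta_{ij})\hat w_i+\sin\vartheta_{ij}\,\hat w_j\big).$$
It must be parallel to $w_j$. Linear independence forces $c_i=0$ for $i\ne j$. Since $k\ge2$, all $c_i$ vanish. Then $Hv=0$, a contradiction.

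For orthogonal neurons, rotate $w_j$ onto the $j$th positive axis. After changing signs of parameter coordinates, $H$ is the Gram matrix of the functions $|w_j|\sigma(x_j)$ and $|o_j|\mathbf 1_jx_l$. Its entries are nonnegative, by independence of the coordinates.

The main block, consisting of the $\sigma(x_j)$ and all $l\le k$, is irreducible, because $\mathbb E[\sigma(x_j)\sigma(x_l)]>0$ and $\mathbb E[\mathbf 1_jx_l\sigma(x_l)]>0$. Each $l>k$ gives a separate block, equal to the principal submatrix of the main block with $l=1$. By Perron–Frobenius, the top eigenvalue is simple and its eigenvector is positive on the main block. Hence $\theta_*$ is spread.

*The numbers in Remark 3.* For $\sum_{j\le k}\sigma(x_j)$, uniqueness and symmetry give a common ratio $\omega=|w_j|/o_j$ at $\theta_*$. The Perron vector is permutation invariant. Restricting to invariant directions shows that the sharpness is the top eigenvalue of
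$$\begin{pmatrix}\omega+\omega^{-1}&0\\0&\omega^{-1}\end{pmatrix}\begin{pmatrix}\frac12+\frac{k-1}{2\pi}&\frac{\sqrt{k-1}}4\\[2pt]\frac{\sqrt{k-1}}4&\frac k4+\frac1{2\pi}\end{pmatrix}.$$
For $k=16$, its minimum is about $6.41$, at $\omega\approx1.20$. The loss of [3] is $1/8$ of ours, so their threshold is about $16/6.41\approx2.50$.

**(b)** By convexity and symmetry, some flattest minimum has all $\tau_j$ equal. There $H$ splits into $d$ blocks, one per output, equal up to permutation. Block $i$ is the Gram matrix of positive multiples of $\sigma(x_1),\dots,\sigma(x_d)$ and $\mathbf 1_ix_1,\dots,\mathbf 1_ix_d$. It is nonnegative and irreducible, so $\dim\mathcal E=d$.

A nonzero $v\in\mathcal E$ has no zero entry in some block $i$. It is therefore nonzero on an outgoing weight of every unit, so $\theta_*$ is spread. Also $\dot w_i$ is not parallel to $w_i$, so $\Phi(v)>0$.

**(c)** All entries of $J$ are nonnegative, and the entry for the output bias is $1$. Since $H$ has positive diagonal, its row for the output bias is positive. So $H$ is irreducible, and its top eigenvector $v$ is simple and positive. Hence $\theta_*$ is spread. Each $\nabla_\theta z_j$ is nonnegative with one entry equal to $1$, so $\nabla_\theta z_j\cdot v>0$. Thus $\Phi\not\equiv0$ implies $\Phi(v)>0$.

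For existence, take positive hidden weight matrices near $I$, hidden biases near $-1$, and positive output weights. Almost all such teachers have distinct kinks. Consider the input with $x_j=l$ and all other coordinates equal to $D+1$. Near it, unit $j$ of layer $l$ has a kink and no other unit does. All earlier layers are fully active, so the input $h$ of layer $l$ is an invertible affine function of $x$ there. Later layers contain active units, so this kink affects the output. In particular $\Phi\not\equiv0$.

Let $u\in\ker H_0$, and suppose $u$ vanishes on the layers before $l$. The jump of $Ju$ across this kink is zero. So the block of $u$ entering the unit defines an affine function of $h$ that vanishes on an open piece of the unit's hyperplane. That block is therefore proportional to the unit's own parameters. Subtracting a rescaling direction makes $u$ vanish on layer $l$ as well.

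After $D$ such steps, only the output layer remains. It vanishes because the last hidden layer is locally an invertible affine function of $x$ near $(D+1,\dots,D+1)$. So the teacher is regular. $\square$

## H Proof of Proposition 2

Let $W_1=W_2$ be multiplication by a complex number $z=x+iy$. This set is invariant, and $z_+=z-\eta(z^2-1)\bar z$. Put $\eta=1+h$, $\nu=\eta(|z|^2-1)$ and $\beta=\eta y^2$. Then
$$x_+=(1-\nu)x,\qquad y_+=-(1+2h+\nu)y,$$
$$\nu_+=-\nu\big(1+2h+(1-h)\nu-\nu^2-4\eta\beta\big)+4\eta h\beta.$$

Suppose an orbit with $y\ne0$ stays within $r$ of $z=1$, where $r$ and $h$ are small. If $\nu_t^2\ge1.5h$, two steps give
$$\frac{\nu_{t+2}}{\nu_t}=1+4h-4\nu_t^2-8\beta_t+o(\nu_t^2+\beta_t)\in(0,\,1-\nu_t^2],$$
where the error is uniform as $r,h\to0$. If $\nu_t^2<1.5h$, then $\nu_{t+2}^2\le1.6h$.

Hence eventually $\nu_t^2\le1.6h$ at all times. From then on,
$$|x_+y_+|=(1+2h-2h\nu-\nu^2)\,|xy|\ge(1+0.3h)\,|xy|.$$
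So $|xy|$ grows without bound, a contradiction. $\square$
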